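# A Robbins–Monro Sequence That Exploits Prior Information Pays the Cube Root of Its Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much accuracy the prior-information Robbins–Monro sequence of Liu, Ma and Goetz can gain from a correct prior, given how much it may lose to a wrong one. Suppose that the noise is Gaussian and that the worst-case mean absolute error at step $n$ is at most $L/\sqrt n$. We show that the accuracy gain sustained up to that step is $O(L^3\log^{5/2}L)$ at every root. This holds for every prior and every choice of the spread, even if both change from step to step. We furthermore construct a spike-and-slab prior with which the unmodified sequence gains a factor of order $L^3$, also for nonlinear functions. Up to logarithms, a gain $G$ therefore costs a factor $G^{1/3}$ in the worst case, whereas an unrestricted estimator pays only $\sqrt{\log G}$.

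## 1. Introduction

Robbins and Monro [1] showed how to locate the root $\theta$ of an unknown increasing function $f$ from noisy measurements $y_i=f(x_i)+\varepsilon_i$. The Robbins–Monro (RM) sequence is
$$
x_{i+1}=x_i-s_iy_i .
$$
Blum [2] proved its almost sure convergence. Chung [3] and Sacks [4] found that suitable step sizes $s_i=s/i$ give an error of order $n^{-1/2}$ at step $n$.

Liu, Ma and Goetz [5] brought a prior density $P$ of the root into this recursion. Their prior-information RM sequence is
$$
x_{i+1}=\operatorname{argmax}_x\Big(P(x)\,\mathcal N\big(x\mid x_i-s_iy_i,\;c_i^2\big)\Big),\qquad c_i=c_0/i. \tag{1}
$$
They gave convergence theorems for several classes of priors, which need not be correct. Their simulations show a gain in accuracy when the prior is correct, and they note that a wrong prior typically slows the sequence down. A later variant also updates the prior [6]. Neither paper bounds the gain in terms of the slowdown.

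For unrestricted estimators, this exchange is classical. Hodges' estimator [7] improves on the usual error at one point and is worse nearby. Bickel [8] studied the optimal exchange for a normal mean. Brown and Low [9] proved a general constrained risk inequality, which Duchi and Ruan [10] extended to other losses, and Zhu et al. [11] obtained a counterpart for stochastic optimisation. In the present problem, bounds that hold for all estimators can force only a factor of order $\sqrt{\log G}$ in return for a gain $G$, because Hodges' estimator pays no more. To our knowledge, no published result forces a larger loss for Sequence (1).

Sequence (1) is special in that its estimate is also its only memory. Hellman and Cover [12] studied tests with finitely many memory states. Braverman, Garg and Zamir [13] proved that $n^{-1/3}$ is the threshold for the bias of a coin below which $n$ tosses require polynomially many states rather than logarithmically many. This is the closest earlier lower bound. It does not apply directly here, since the position of the sequence has a continuum of states and the error weights each state by its probability.

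In this paper, we find the exchange for Sequence (1). If the worst-case error may grow by a factor $L$, the best sustained gain $G^*$ satisfies
$$
c\,L^3\;\le\;G^*\;\le\;C\,L^3\log^{5/2}L .
$$
The constants do not depend on $n$, and $L$ may range from a large constant up to order $\sqrt n/\log n$.

Three earlier ideas enter the proofs. The potential argument adapts the method of Paterson et al. [14] for the maximum overhang of a stack of blocks. The reduction to discrete states uses Wilson's layered coupling [15]. The prior is a variant of the spike-and-slab prior of Ročková and George [16].

Section 2 defines the gain and the loss. Section 3 proves a testing inequality, from which Section 4 derives the lower bound on the error. Section 5 constructs the prior that attains it. Section 6 compares other uses of prior information, and Section 7 concludes.

## 2. Gain and loss of the prior-information Robbins–Monro sequence

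### 2.1. Formalism

**Notation 1.** We write $\mathcal N(\cdot\mid z,c^2)$ for the normal density, $\bar\Phi$ for the standard normal upper tail, and $v_+=\max(v,0)$. The standard RM step is $z_i=x_i-s_iy_i$.

**Assumption 1.** The errors $\varepsilon_i$ are independent and standard normal, and $s_i=1/i$.

This is the noise model of the numerical analysis in [5]. A noise level $d$ and step sizes $s/i$ reduce to it if we divide $x$ by $sd$ and $f$ by $d$. Slopes are then multiplied by $s$.

**Assumption 2.** The function $f$ is continuously differentiable, $0<m\le f'\le M$, and its root $\theta$ lies in $[-R,R]$.

**Notation 2.** The positive constants $c$, $C$ and $C_0$ depend only on $m$, $M$ and $R$. The values of $c$ and $C$ may change from line to line.

**Definition 2.1.** A *monotone RM sequence* is a recursion $x_{i+1}=T_i(z_i)$ with nondecreasing maps $T_i:\mathbb R\to\mathbb R$. The starting point is fixed, or random and independent of the errors. Neither the maps nor the law of $x_1$ depend on $\theta$.

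**Lemma 2.2.** *Let $P$ be any finite prior density for which the maxima in Eq. (1) are attained. For any spreads $c_i>0$ and any fixed rule for ties, Sequence (1) is a monotone RM sequence. This remains true if $P$ depends on $i$.*

*Proof.* Let $x$ and $x'$ be maximisers for the centres $z<z'$. Multiplying the two optimality inequalities and cancelling $P(x)P(x')>0$ gives $(x'-x)(z'-z)\ge0$. ∎

**Definition 2.3.** The *gain* at $\theta$ up to step $n$ and the *loss* at step $n$ are
$$
G_n(\theta)=\Big(\max_{2\le i\le n}\sqrt i\;E_\theta|x_i-\theta|\Big)^{-1},
\qquad
L_n=\sqrt n\,\sup_{|\theta|\le R}E_\theta|x_n-\theta| .
$$
Here $E_\theta$ refers to $f(x)=a(x-\theta)$ with a fixed slope $a=m=M$.

### 2.2. Interpretation

For the standard RM sequence with $a>1$, both quantities are of order one. They therefore compare a sequence with the standard one, up to constants. The gain is required throughout the run, because a monotone sequence could otherwise apply Hodges' rule in its last step only.

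The following heuristic explains the exponent. Suppose that the prior points to $0$. To notice a root at $L/\sqrt n$, the sequence must combine about $n/L^2$ measurements, which is a fraction $L^{-2}$ of the run. It can store their sum only by moving, and with steps of order $1/n$ it moves by about $L^{-1}n^{-1/2}$. It must also do so when the root is $0$, which produces an average error of $L^{-3}n^{-1/2}$. The next two sections show that no other use of the position is substantially cheaper.

## 3. A testing inequality for sequentially built events

The inequality below concerns tests that process one observation at a time. Each intermediate event is charged according to its probability, so the number of events does not matter.

**Lemma 3.1.** *Let $\xi_1,\dots,\xi_n$ be independent under both $\mathbb P$ and $\mathbb Q$. Assume that their marginals satisfy $|d\mathbb P_i/d\mathbb Q_i-1|\le\delta/4$, where $0<\delta<1$.*

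*Let $\mathcal A_0=\{\emptyset,\Omega\}$. For $i\ge1$, let $\mathcal A_i$ be a countable family of events determined by $\xi_1,\dots,\xi_i$. Assume that fixing the value of $\xi_i$ turns every event of $\mathcal A_i$ into an event of $\mathcal A_{i-1}\cup\mathcal A_0$. Put*
$$
S=\sum_{i=1}^n\sum_{A\in\mathcal A_i}\min\{\mathbb P(A),1-\mathbb P(A)\}.
$$
*Then, for every $A\in\mathcal A_n$ and every $p_0\in(0,1/2]$,*
$$
\tfrac12\big(\mathbb Q(A)-\mathbb P(A)\big)_+^2\le \delta+2n\delta^2p_0+2\sqrt{\delta^3S\big(2+\log(1/p_0)\big)} . \tag{2}
$$

*Proof.* Attach to each event the line $\ell_A(\lambda)=\mathbb Q(A)-\lambda\mathbb P(A)$, $\lambda\ge0$. Let $U_i$ be the upper envelope of the lines of $\mathcal A_0\cup\dots\cup\mathcal A_i$, so that $U_0(\lambda)=(1-\lambda)_+$.

We pass from $U_{i-1}$ to $U_i$ by adding the lines one at a time, beginning with all those that have $\mathbb P(A)<p_0$. Every intermediate envelope $U$ is convex, with $U(0)=1$ and $0\le U\le1$. Its negative right derivative $\kappa=-U'$ is nonincreasing and takes values in $[0,1]$.

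If $\alpha=\mathbb Q(A)-\mathbb P(A)>0$ for some $A\in\mathcal A_n$, then $U_n\ge\alpha$ on $[0,1]$. Hence
$$
\int_0^1(U_n-U_0)\,d\lambda\ge\alpha^2/2 .
$$
It remains to bound this area by the right side of Eq. (2).

*Step 1: each line changes the envelope only locally.* Let $A\in\mathcal A_i$, and let $U\ge U_{i-1}$ be an intermediate envelope. Write $p=\mathbb P(A)$, $g=(\ell_A-U)_+$ and $r=d\mathbb P_i/d\mathbb Q_i$. If $A_\xi$ is the section of $A$ at $\xi_i=\xi$, then
$$
\ell_A(\lambda)=\int\ell_{A_\xi}\big(\lambda r(\xi)\big)\,d\mathbb Q_i(\xi)\le\int U(\lambda r)\,d\mathbb Q_i . \tag{3}
$$
Since $\ell_A-U$ is concave and $g(0)=0$, the set $I=\{g>0\}$ is an open interval.

Suppose that $I\cap[0,2]$ is longer than $\delta$, and let $\lambda$ be its midpoint. Then $\lambda r\in I$ almost surely, so
$$
\int U(\lambda r)\,d\mathbb Q_i<\int\ell_A(\lambda r)\,d\mathbb Q_i=\ell_A(\lambda),
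$$
which contradicts Eq. (3). Thus $I$ has length at most $\delta$ whenever it meets $[0,1]$. On $I$ we have $g'=\kappa-p$ almost everywhere. A line with $p=1$ lies below $U_0$ and can be ignored.

*Step 2: lines with $p<p_0$.* Take $U=U_{i-1}$ and $\kappa_0=\min(\kappa,p_0)$, with $\kappa_0=p_0$ on the negative axis. Let $\lambda\in I\cap[0,1]$. At the left end of $I$ we have $\kappa>p$, so $p\le\kappa_0(\lambda-\delta)$. Integrating $g'$ from $\lambda$ to the right end of $I$ gives
$$
g(\lambda)\le\delta\big(p-\kappa(\lambda+\delta)\big)\le\delta\big(\kappa_0(\lambda-\delta)-\kappa_0(\lambda+\delta)\big).
$$
The last expression does not depend on $A$, and its integral is at most $2\delta^2p_0$. Over all $n$ levels, these lines add an area of at most $2n\delta^2p_0$.

*Step 3: a decreasing potential.* Define
$$
\Gamma(v)=(v+p_0)\log(v+p_0)+(1-v)\log(1-v),
$$
$$
F(U)=\int_0^1\Gamma(\kappa)\,d\lambda-U(1)\log(1/p_0).
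$$
The oscillation of $\Gamma$ on $[0,1]$ is less than $2$. Moreover,
$$
\Gamma'(v)\ge\log p_0,\qquad \Gamma''(v)=\frac1{v+p_0}+\frac1{1-v}.
$$
Put $\mathcal B(v)=\Gamma(v)-\Gamma(p)-\Gamma'(p)(v-p)\ge0$ and $I_1=I\cap[0,1]$. Adding $\ell_A$ replaces $\kappa$ by $p$ on $I_1$, and $\int_{I_1}(\kappa-p)\,d\lambda=g(1)$. The potential therefore decreases by
$$
\Delta_A=\int_{I_1}\mathcal B(\kappa)\,d\lambda+\big(\Gamma'(p)-\log p_0\big)g(1)\ge\int_{I_1}\mathcal B(\kappa)\,d\lambda\ge0. \tag{4}
$$
Along an increasing sequence of envelopes, the derivatives converge almost everywhere. The area, the value $U(1)$ and the potential thus pass to the limit when countably many lines are added. Summing over all lines gives
$$
\sum\Delta_A\le2+\log(1/p_0),\qquad\sum g(1)\le1. \tag{5}
$$

*Step 4: lines with $p\ge p_0$.* Put $\bar p=\min(p,1-p)$, and let $g$ attain its maximum $h$ over $[0,1]$ at $\lambda^*$.

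On the part of $I_1$ to the left of $\lambda^*$, we have $\kappa\ge p$, and $\kappa-p$ integrates to $h$. On the part to the right, we have $\kappa\le p$, and $p-\kappa$ integrates to $h-g(1)$.

We use the right part if $p\le1/2$ and the left part otherwise. In either case, $\Gamma''\ge1/(2\bar p)$ between $\kappa$ and $p$, so that $\mathcal B(\kappa)\ge(\kappa-p)^2/(4\bar p)$. The Cauchy–Schwarz inequality and Eq. (4) yield
$$
h-g(1)\le2\sqrt{\delta\bar p\,\Delta_A}.
$$
The line hence adds an area of at most $\delta h\le\delta g(1)+2\sqrt{\delta^3\bar p\,\Delta_A}$. By Eq. (5) and Cauchy–Schwarz again, these lines together add at most
$$
\delta+2\sqrt{\delta^3S\big(2+\log(1/p_0)\big)}.
$$
With Step 2, this proves Eq. (2). ∎

## 4. Lower bound for linear function $f$ and arbitrary prior

In this section, $f(x)=a(x-\theta)$ with any $a>0$. The sequence may depend on $a$, $R$ and $n$.

**Theorem 4.1.** *Let $L\ge2$ and $\sqrt n\ge C_0L\log L$, with $C_0$ sufficiently large. Every monotone RM sequence with $L_n\le L$ satisfies, for every $\theta_0\in[-R,R]$,*
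$$
\sum_{i=2}^n i\,E_{\theta_0}|x_i-\theta_0|\ge\frac{c\,n^{3/2}}{L^3\log^{5/2}L}. \tag{6}
$$
*In particular, $G_n(\theta_0)\le CL^3\log^{5/2}L$.*

*Proof.* Put $\theta_1=8L/\sqrt n\le R$. One of the points $\theta_0\pm\theta_1$ lies in $[-R,R]$. Translations and reflections preserve monotone RM sequences, so we may take the two roots to be $\theta_0=0$ and $\theta_1$.

By Markov's inequality, the event $A^*=\{x_n>\theta_1/2\}$ has probability at most $1/4$ under the first root and at least $3/4$ under the second.

*Step 1: exact reduction to discrete states.* With $w_i=(i-a)x_i$, we have
$$
iz_i=w_i+a\theta-\varepsilon_i .
$$
We generate half of the noise variance by random rounding, following Wilson [15]. Take mutually independent variables $\rho_i$, $\omega_i$ and $\xi_i$ as follows:

- $\rho_i$ is $\sqrt2$ times the length of a standard normal vector in $\mathbb R^3$;
- $\omega_i$ is uniform on $[0,1)$;
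- $\xi_i$ is normal with mean $\sqrt2\,a\theta$ and variance one.

Generate the sequence by
$$
v_i=\lfloor w_i/\rho_i+\omega_i\rfloor,\qquad iz_i=\rho_i\big(v_i-\omega_i+\tfrac12\big)+\xi_i/\sqrt2,\qquad x_{i+1}=T_i(z_i). \tag{7}
$$
Given the past and $\rho_i$, the rounding error $\rho_i(v_i-\omega_i+\frac12)-w_i$ is uniform on $[-\rho_i/2,\rho_i/2]$. A coordinate of a uniform point on the unit sphere of $\mathbb R^3$ is uniform on $[-1,1]$. Given the past alone, the rounding error is therefore centred normal with variance $1/2$. Hence Eq. (7) reproduces the law of the sequence under each root.

Given $w_i$ and $\rho_i$, the integer $v_i$ has mean $w_i/\rho_i$ and does not change sign. Since $E[1/\rho_i]=\pi^{-1/2}<1$, it follows that $E_0|v_i|\le E_0|w_i|$.

Now condition on $\mathcal R=(x_1,(\rho_i,\omega_i)_{i<n})$, whose law does not depend on the root. Then $v_1$ is constant. For a fixed value of $\xi_i$, both $x_{i+1}$ and $v_{i+1}$ are monotone functions of $v_i$. The families
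$$
\mathcal A_i=\big\{\{v_{i+1}>k\},\ \{v_{i+1}\le k\}:k\in\mathbb Z\big\}\quad(1\le i\le n-2),\qquad\mathcal A_{n-1}=\{A^*\}
$$
thus have the structure required in Lemma 3.1.

Let $\mathbb P$ be the law of $(\xi_i)$ under the root $0$. Every integer variable $v$ satisfies $\sum_k\min\{\mathbb P(v>k),\mathbb P(v\le k)\}\le E|v|$. Averaging over $\mathcal R$ gives
$$
E S\le1+2\sum_{i=2}^{n-1}E_0|v_i|\le1+C\sum_{i=2}^{n}i\,E_0|x_i|. \tag{8}
$$

*Step 2: bounded likelihood ratios.* Under the root $\theta_1$, the variable $\xi_i$ has the normal law $\mathbb Q_i^*$ with mean $\eta=\sqrt2\,a\theta_1$. Put
$$
\tau=\sqrt{2\log\big(32(1+n\eta^2)\big)},\qquad\delta=16\eta\tau .
$$
Then $\delta\le CL\sqrt{(\log L)/n}\le1/50$ if $C_0$ is large.

Let $[\xi]$ denote $\xi$ clipped to $[-\tau,\tau]$, and define $\mathbb Q_i$ by $d\mathbb Q_i/d\mathbb P_i=e^{\eta[\xi]}/Z$. The normalising constant satisfies $1\le Z\le e^{\eta\tau}$. Consequently,
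$$
|d\mathbb P_i/d\mathbb Q_i-1|\le e^{2\eta\tau}-1\le\delta/4 .
$$
The Gaussian logarithmic Sobolev inequality [17] states that, since $\mathbb Q_i^*$ is normal with variance one,
$$
\mathrm{KL}(\mathbb Q_i\,\|\,\mathbb Q_i^*)\le\frac12\int\Big(\frac{d}{d\xi}\log\frac{d\mathbb Q_i}{d\mathbb Q_i^*}\Big)^2d\mathbb Q_i .
$$
The right side equals $\frac12\eta^2\,\mathbb Q_i(|\xi|>\tau)$, which is at most $\eta^2e^{-\tau^2/2}\le1/(32n)$. By Pinsker's inequality, the two product laws are within $1/8$ in total variation. With $\mathbb Q=\bigotimes_i\mathbb Q_i$, the average of $\mathbb Q(A^*)-\mathbb P(A^*)$ over $\mathcal R$ is therefore at least $3/8$.

*Step 3: application of the lemma.* Apply Lemma 3.1 conditionally on $\mathcal R$, with $p_0=1/(2+100n\delta^2)$. Then $2n\delta^2p_0\le1/50$ and $2+\log(1/p_0)\le C\log L$. Averaging, with Jensen's inequality on both sides, gives
$$
\frac9{128}\le\frac2{50}+C\sqrt{\delta^3\,(ES)\log L}.
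$$
Hence $ES\ge c\,n^{3/2}L^{-3}\log^{-5/2}L$. This bound exceeds $2$ if $C_0$ is large, and Eq. (8) yields Eq. (6).

Finally, the left side of Eq. (6) is at most $n^{3/2}/G_n(\theta_0)$, which bounds the gain. ∎

**Corollary 4.2.** *Suppose that a monotone RM sequence satisfies*
$$
E_{\theta_0}|x_n-\theta_0|=O(n^{-\alpha})\quad\text{and}\quad\sup_{|\theta|\le R}E_\theta|x_n-\theta|=O(n^{-\beta})
$$
*for some $\theta_0\in[-R,R]$ and $0<\beta\le1/2$. Then $\alpha+3\beta\le2$.*

*Proof.* Apply Theorem 4.1 with $L$ equal to a large multiple of $n^{1/2-\beta}$. The left side of Eq. (6) is $O(n^{2-\alpha}+\log n)$. The right side is at least a constant times $n^{3\beta}\log^{-5/2}n$. ∎

**Remark.** Eq. (6) holds at every root. It therefore also holds on average when the root is drawn from any distribution on $[-R,R]$, including one that the prior describes exactly.

**Remark.** For general step sizes, the proof applies with $w_i=(1/s_i-a)x_i$ and with $z_i/s_i$ in place of $iz_i$. Theorem 4.1 thus remains true for all deterministic step sizes $s_i\ge1/i$.

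## 5. Attainment for nonlinear function $f$ and spike-and-slab prior

We now use Sequence (1) without modification, with one fixed prior and any $c_0>0$. The sequence starts at the mode of the prior, $x_1=0$.

**Assumption 3.** In this section, $m>1$, $L\ge2$ and $\sqrt n\ge C_0L\log L$, with $C_0$ sufficiently large.

In the original units, the first condition asks that $s\inf f'>1$.

### 5.1. Construction of the prior

Define $\mu$, $q$, $t$ and $\nu_i$ by
$$
\mu=\frac L{\sqrt n},\qquad q=\frac1{n\mu},\qquad\bar\Phi(t)=q,\qquad\nu_i=\frac1{qi}.
$$
Since $t^2\le2\log(1/q)=4\log L+2\log(1/\mu)$, Assumption 3 gives
$$
q\le\mu\le1,\qquad R+1\le t\le1/\mu\le\sqrt n\le1/q. \tag{9}
$$
The prior consists of a narrow and a wide Laplace density:
$$
P(x)\propto\max\big\{e^{-J|x|},\;e^{-D-b|x|}\big\},\qquad b=\frac1{qc_0^2},\quad D=\frac{t^2}{2c_0^2},\quad J=b+\frac{tn}{c_0^2}. \tag{10}
$$
It is positive, bounded, symmetric and unimodal. Apart from three corners, it satisfies the condition $|P'/P|\le J$ used in [5].

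**Notation 3.** Put $u_i=(i-1)x_i$ and $\chi(v)=v\,\mathbf 1\{|v|\ge t\}$.

**Lemma 5.1.** *For $i\le n$, almost surely,*
$$
u_{i+1}=\chi\big(\operatorname{sgn}(z_i)\,(i|z_i|-\nu_i)_+\big). \tag{11}
$$
*In particular, $x_{i+1}$ lies between $0$ and $z_i$.*

*Proof.* By symmetry, let $z\ge0$. The minimum
$$
H_k(z)=\min_x\big\{(x-z)^2/(2c_i^2)+k|x|\big\}
$$
is attained at $(z-c_i^2k)_+$, and $H_k'(z)=\min(z/c_i^2,k)$. Eq. (1) selects the smaller of $H_J$ and $D+H_b$.

The difference $H_J-H_b$ equals $(z-c_i^2b)_+^2/(2c_i^2)$ on $[0,c_i^2J]$ and increases strictly afterwards. It crosses $D$ at
$$
z=c_i^2b+c_i\sqrt{2D}=(\nu_i+t)/i\le c_i^2J .
$$
Below this point the maximiser in Eq. (1) is $0$, and above it the maximiser is $z-\nu_i/i$. A tie has probability zero. ∎

Put $i_0=\lceil M\rceil$ and $g_i(x)=x-f(x)/i$. For $i\ge i_0$, the map $g_i$ fixes $\theta$ and satisfies
$$
0\le g_i'\le1-m/i. \tag{12}
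$$
Since $|x_{i+1}|\le|z_i|$, we have $Ex_i^2\le C$ for $i\le i_0$.

We will also use two elementary facts about the normal distribution. For $x,y,\gamma\ge0$ and a normal variable $W$ with variance one and mean at most $\gamma$,
$$
\bar\Phi(x+y)\le\bar\Phi(x)e^{-y^2/2},\qquad E[W\mid W>0]\le\gamma+1. \tag{13}
$$
The second holds because the conditional mean increases with the mean of $W$, and is at most $\gamma+\sqrt{2/\pi}$ when that mean equals $\gamma$.

### 5.2. Correct prior

**Lemma 5.2.** *If $\theta=0$, then $E|x_i|\le CL^{-3}n^{-1/2}$ for all $i\le n$.*

*Proof.* Let $\Omega_0=\{x_1=\dots=x_{i_0}=0\}$. This event fails only if $|\varepsilon_j|\ge\nu_j\ge\sqrt n/i_0$ for some $j<i_0$. By Eq. (12), $Ex_{i+1}^2\le Ex_i^2+i^{-2}$ for $i\ge i_0$, so all second moments are bounded. Cauchy–Schwarz gives
$$
E\big[|x_i|;\Omega_0^c\big]\le Ce^{-cn}\le CL^{-3}n^{-1/2}.
$$

Now fix $i$ with $i_0\le i<n$. Put $\nu=\nu_i$ and $\nu'=\min(\nu,1)$, so that $\nu_j\ge\nu\ge\nu'\ge\mu$ for $j\le i$. Let $\xi_j=-\varepsilon_j$ if $x_j\ge0$, and $\xi_j=\varepsilon_j$ otherwise. These variables are again independent and standard normal.

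For $j\ge i_0$, Eq. (12) gives $j|z_j|=|r_j+\xi_j|$ with $0\le r_j\le|u_j|$. Thus $j|z_j|\le\max(|\xi_j|,\,|u_j|+\xi_j)$. If $i_0\le j\le i$ and $u_{j+1}\ne0$, Eq. (11) therefore leaves two possibilities:

1. $t\le|u_{j+1}|\le|\xi_j|-\nu$;
2. $u_j\ne0$ and $t\le|u_{j+1}|\le|u_j|+\xi_j-\nu'$.

Suppose that $\Omega_0$ holds and $u_{i+1}\ne0$. Going backwards from $i$, we reach an index $j\ge i_0$ at which the first possibility occurs, with the second at all later indices up to $i$. The random walk
$$
Y_k=|\xi_j|-\nu-t+\sum_{l=1}^k(\xi_{j+l}-\nu')
$$
is then nonnegative for $0\le k\le i-j$, and $|u_{i+1}|\le t+Y_{i-j}$. For deterministic $j$, the law of this walk does not depend on $j$. Summing over the possible values of $j$ gives
$$
E\big[|u_{i+1}|;\Omega_0\big]\le E\sum_{k<\zeta}(t+Y_k),\qquad\zeta=\min\{k\ge0:Y_k<0\}. \tag{14}
$$

Condition on $Y_0=y\ge0$. By Eq. (13), the mean undershoot $-EY_\zeta$ is at most $2$. Wald's identity and optional stopping for $Y_k^2$ then give
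$$
\nu'E\zeta\le y+2,\qquad2\nu'E\sum_{k<\zeta}Y_k\le y^2+2E\zeta .
$$
Since $t\le1/\mu$ and $\nu'\ge\mu$, the conditional mean of the sum in Eq. (14) is at most $C(1+y)^2/(\mu\nu')$.

By Eq. (13), $E[(1+Y_0)^2;Y_0\ge0]\le Cqe^{-\nu^2/2}$. Also $e^{-\nu^2/2}/\nu'\le1/\nu$. Consequently,
$$
E\big[|x_{i+1}|;\Omega_0\big]\le\frac{Cq}{i\mu\nu}=\frac{Cq^2}{\mu}=\frac C{L^3\sqrt n}.\qquad∎
$$

### 5.3. Wrong prior

**Lemma 5.3.** *For every root $\theta\in[-R,R]$, $E|x_n-\theta|\le CLn^{-1/2}$.*

*Proof.* By symmetry, let $\theta\ge0$.

*Step 1: control of the noise.* Define $N^\pm_{i_0}=|x_{i_0}|$ and
$$
N_{i+1}^\pm=\big((1-m/i)N_i^\pm\pm\varepsilon_i/i\big)_+ .
$$
The conditional mean of $(N^\pm_{i+1})^2$ is at most $(1-m/i)^2(N_i^\pm)^2+i^{-2}$. Thus $E(N_i^\pm)^2\le C/i$, and $(N_i^\pm)^2+\sum_{k\ge i}k^{-2}$ is a supermartingale. For $j\ge i_0$ and $r>0$, this gives
$$
\Pr\Big(\sup_{i\ge j}N_i^\pm\ge r\Big)\le\frac C{jr^2}. \tag{15}
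$$
Recall that $x_{i+1}$ lies between $0$ and $z_i$, and note that $g_i(0)\ge0$. Induction with Eq. (12) shows that
$$
-N_i^+\le x_i\le\theta+N_i^-\qquad(i_0\le i\le n). \tag{16}
$$
This proves the lemma if $\theta\le K\mu$, where $K=4+i_0R$. For larger $\theta$, it remains to bound $E(\theta-x_n)_+$.

Assume that $\theta>K\mu$, and put $j=\lceil K/(q\theta)\rceil$ and $\gamma=3\theta/4$. Then $i_0\le j\le n$, $\theta j\le C/q$ and $q\le\gamma\le R$. For $i\ge j$, Eq. (9) gives
$$
t/i\le\nu_i\le\theta/4. \tag{17}
$$

*Step 2: escape from the spike.* If $x_i\le\theta$, then $x_i-f(x_i)\ge\theta$, because $m>1$. Since $iz_i=u_i+x_i-f(x_i)-\varepsilon_i$, Eqs. (11) and (17) imply
$$
u_{i+1}\ge\chi(u_i+\gamma-\varepsilon_i)\qquad\text{if }j\le i<n\text{ and }x_i\le\theta. \tag{18}
$$
Define
$$
\psi(v)=\begin{cases}v-t,&v\ge t,\\0,&|v|<t,\\v+t-\gamma-1,&v\le-t,\end{cases}
$$
$$
\phi(v)=\Pr\Big(v+k\gamma-\sum_{l=1}^k\varepsilon_l\ge t\ \text{ for all }k\ge0\Big).
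$$
Both functions are nondecreasing and vanish on $(-t,t)$, so composition with $\chi$ leaves them unchanged.

The maximal inequality for the martingale $\exp(2\gamma\sum_{l\le k}\varepsilon_l-2\gamma^2k)$ gives $\phi(t+1)\ge1-e^{-2\gamma}$. Hence $\phi(t)\ge\bar\Phi(1)\phi(t+1)\ge c\gamma$. Put
$$
\Psi=\psi+\Lambda\phi,\qquad\Lambda=\frac{\gamma+(\gamma+1)q}{q\,\phi(t)}\le\frac Cq .
$$
We claim that, for a standard normal $\varepsilon$,
$$
E\Psi(u+\gamma-\varepsilon)\ge\Psi(u)+\gamma\qquad\text{if }u=0\text{ or }|u|\ge t. \tag{19}
$$

- If $u\ge t$, then $E\phi(u+\gamma-\varepsilon)=\phi(u)$. Moreover, $\psi(v)\ge v-t$ for all $v$, since $2t\ge\gamma+1$.
- If $u\le-t$, then $\phi(u)=0$, and $W=u+t+\gamma-\varepsilon$ has mean at most $\gamma$. We have $\psi(u+\gamma-\varepsilon)\ge(W-\gamma-1)\mathbf 1\{W\le0\}$. By Eq. (13), the mean of the right side is at least $EW-\gamma-1=\psi(u)+\gamma$.
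- If $u=0$, then $E\psi(\gamma-\varepsilon)\ge E\psi(-\varepsilon)=-(\gamma+1)q$ and $E\phi(\gamma-\varepsilon)\ge q\phi(t)$. The choice of $\Lambda$ gives the claim.

Let $\sigma$ be the first index $i\ge j$ at which $x_i\ge\theta/2$ or $i=n$. By Eqs. (18) and (19) and optional stopping,
$$
\gamma E(\sigma-j)\le E\big[\Psi(u_\sigma)-\Psi(u_j)\big].
$$
The difference on the right vanishes if $\sigma=j$. Otherwise $x_{\sigma-1}<\theta/2$, and Eqs. (12) and (16) give
$$
\Psi(u_\sigma)\le\sigma\theta/2+MR+\max_{i\le n}|\varepsilon_i|+\Lambda,\qquad-\Psi(u_j)\le jN_j^++\gamma+1 .
$$
Both $E\max_{i\le n}|\varepsilon_i|$ and $jEN_j^+$ are at most $C\sqrt n\le C/q$. Therefore $\gamma E(\sigma-j)\le\frac\theta2E\sigma+C/q$, which rearranges to
$$
\theta\,E\sigma\le C/q=Cn\mu. \tag{20}
$$

*Step 3: approach to the root.* Let $\Omega_1=\{\sup_{i\ge j}N_i^+<\theta/8\}$. On $\Omega_1\cap\{\sigma<n\}$, define
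$$
B_\sigma=\theta/2,\qquad B_{i+1}=(1-m/i)B_i+\nu_i/i .
$$
By Eq. (17), $B_i\le\theta/2$ throughout.

We show by induction that $\theta-x_i\le B_i+N_i^+$ for $\sigma\le i\le n$. This holds at $i=\sigma$. If it holds at $i$, then Eq. (12) gives
$$
\theta-(z_i-\nu_i/i)\le B_{i+1}+N_{i+1}^+\le5\theta/8 .
$$
Thus $z_i-\nu_i/i>t/i$ by Eq. (17). Eq. (11) then gives $x_{i+1}=z_i-\nu_i/i$, which completes the induction.

Since $m>1$, expanding the recursion yields
$$
B_n\le\frac{\theta\sigma}n+\sum_{i<n}\frac1{qi^2}\Big(\frac{i+1}n\Big)^m\le\frac{\theta\sigma}n+C\mu .
$$
If $\sigma=n$ or $\Omega_1$ fails, we use $\theta-x_n\le\theta+N_n^+$ from Eq. (16). Altogether, by Eqs. (15) and (20),
$$
E(\theta-x_n)_+\le\frac{\theta E\sigma}n+C\mu+EN_n^++\theta\Pr(\Omega_1^c)\le C\mu+\frac C{j\theta}\le C\mu .\qquad∎
$$

### 5.4. The optimal gain

**Theorem 5.4.** *Under Assumptions 1–3, Sequence (1) with the prior (10) and $x_1=0$ satisfies*
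$$
E|x_n-\theta|\le\frac{CL}{\sqrt n}\quad\text{for every }f,
\qquad
\max_{i\le n}E|x_i|\le\frac C{L^3\sqrt n}\quad\text{for every }f\text{ with root }0 .
$$

*Proof.* These are Lemmas 5.3 and 5.2. ∎

**Theorem 5.5.** *Let $f$ be linear with slope $a>1$. Let $L\ge C_0$ and $\sqrt n\ge C_0L\log L$, with $C_0$ sufficiently large. Let $G^*$ be the supremum of $G_n(0)$ over all prior-information RM sequences with $L_n\le L$. Then*
$$
c\,L^3\le G^*\le C\,L^3\log^{5/2}L .
$$
*The same bounds hold if the supremum is taken over all monotone RM sequences.*

*Proof.* The upper bound follows from Lemma 2.2 and Theorem 4.1. For the lower bound, apply Theorem 5.4 with $L/C$ in place of $L$. ∎

## 6. Comparison with other uses of prior information

Let $f$ be linear with slope $a>1$, and let $x_1=0$.

*A Gaussian prior has a bounded gain.* For this prior, which the simulations in [5] use, the maps $T_i$ are affine. Hence
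$$
x_n=k_0+\sum_{i<n}k_i(a\theta-\varepsilon_i)
$$
for constants $k_i$. If $L_n\le R\sqrt n/2$, the biases at $\theta=\pm R$ force $a\sum_{i\ge1}k_i\ge1/2$. The variance of the normal variable $x_n$ is then at least $1/(4a^2n)$, and $G_n(0)\le C$. In the range of Theorem 5.5, the prior (10) thus improves on every Gaussian prior by a factor of order $L^3$.

*Applying the guess to a copy gives an exponential gain.* Run the standard RM sequence $x_i^{\mathrm s}$ and report Hodges' estimate
$$
\hat x_i=x_i^{\mathrm s}\,\mathbf 1\{|x_i^{\mathrm s}|>L/\sqrt i\}.
$$
Its loss is at most $L+C$. If $\theta=0$, then $x_i^{\mathrm s}$ is centred normal with variance at most $C/i$, so the gain is at least $c\,e^{cL^2}$. The cubic limit is therefore a property of feeding the corrected value back into the iteration. The measurements themselves permit far more.

## 7. Conclusion

This paper determined the exchange between accuracy and robustness for the prior-information Robbins–Monro sequence. If the worst-case error may grow by a factor $L$, a correct prior can reduce the error by a factor of order $L^3$. No prior, spread or other monotone correction sustains a larger gain, apart from a factor $\log^{5/2}L$. Where the reported estimate need not be the next measurement point, it is much cheaper to keep the prior out of the recursion.

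We have not closed the logarithmic gap. The prior (10) also depends on the planned number of steps, as does the tuning rule in [5], and we have not shown that a single prior attains the boundary $\alpha+3\beta=2$ of Corollary 4.2 for $\beta<1/2$. Our proofs cover Gaussian noise in one dimension only.
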